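# Identifiability of Mixed Effects Structural Equation Models under Nonparametric Light-Tailed Confounding, with One Observation per Subject

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a mixed-effects structural equation model (mSEM), each subject's edge weights are sums of covariate-dependent fixed effects and independent Gaussian random effects. The identifiability theorem of Li et al. assumes an acyclic graph, independent Gaussian errors and heterogeneous covariate effects. We allow the errors to have any sub-Gaussian joint law with full support, independent of the random effects. We then determine exactly which parameter values are indistinguishable when each subject is observed once. The result covers every parameter value on an acyclic graph. It also covers feedback, provided that the mean system is invertible and that, in each strongly connected component, either all edges carry random effects or none does. Among models with random effects on all edges, it identifies the graph, the random-effect variances, and the fixed effects of all edges not leaving a source. No tail bound weaker in order than the Gaussian one suffices. A second theorem identifies the graph when all edge weights are random and may be non-Gaussian and dependent on the errors, under two-sided tail bounds.

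**Keywords:** Causal structure discovery, Random coefficients, Hidden confounding, Feedback, Identifiability

## 1 INTRODUCTION

Directed graphs describe how the components of a biological system act on one another, and the strength of these actions often differs between subjects. For nodes $M=(M_1,\dots,M_p)^T$ and covariates $X$, Li et al. [1] proposed the mSEM

$$M_j=\sum_{k\in \mathrm{pa}(j)}(\beta_{jk}^TX+\gamma_{jk})M_k+\varepsilon_j,\qquad \gamma_{jk}\sim N(0,s_{jk}).\tag{1}$$

Their Theorem 1 asserts that the parameters are identifiable when the graph is a directed acyclic graph (DAG), the errors are independent and Gaussian, and the fixed effects satisfy a heterogeneity condition.

One line of later work keeps the errors independent. Thompson, Wand and Baladandayuthapani [2] prove identifiability of acyclic Gaussian mixed-effects models for clustered data. Coefficients that vary over time [3] or space [4] also reveal causal directions. With an acyclic graph and independent Gaussian errors, (1) is a heteroscedastic noise model, and sufficient conditions for identifying such models appear in [5, 6, 7]. Independence of the errors, however, excludes hidden common causes.

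A second line admits confounding. Zhou, He and Ni [8] use effects that vary with a covariate, together with Gaussian errors of constant covariance. They treat confounded bivariate graphs, confounded DAGs, and unconfounded graphs with disjoint cycles. As the review [9] notes, these results do not cover multivariate graphs with both confounding and cycles. Gaussian confounders and disjoint cycles can be combined when the remaining noises are independent and non-Gaussian [10]. Identification through heteroscedasticity [11, 12, 13] uses several regimes or auxiliary variables, and its recent extension to confounded DAGs [14] needs at least $p$ auxiliary variables. Econometric results on random coefficients of endogenous variables rely on instruments [15, 16].

We show that the random effects in (1) can replace these external sources of variation. Each subject is observed once, covariates may be absent, and the joint law of the errors is unknown apart from having sub-Gaussian tails and full support.

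- Theorem 1 gives the exact set of observationally equivalent parameters, for all DAGs and for a class of graphs with feedback. It requires neither faithfulness nor generic parameters.
- Corollary 1 specializes this to models in which every edge is random. There the cycles may overlap arbitrarily.
- Theorem 2 identifies the graph when all weights are random, possibly non-Gaussian and dependent on the errors, under two-sided tail bounds.
- Proposition 1 shows that the order of the tail bound on the errors cannot be lowered.

As a by-product, we obtain a necessary and sufficient condition for identifiability in the original model of [1], under a mild condition on the covariates. The use of extreme observations is in the spirit of identification at infinity [17] and of causal discovery from heavy tails [18]. Our argument compares the probabilities of small balls that move to infinity along polynomial curves.

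## 2 METHODOLOGY

Write (1) as
$$M=(B(X)+\Gamma)M+\varepsilon,$$
where $B(X)=(\beta_{jk}^TX)$ and $\Gamma=(\gamma_{jk})$ have zero diagonals. The $\gamma_{jk}$ are independent of each other and of $(X,\varepsilon)$. The vector $X$ contains a constant and has full rank, meaning that $\beta^TX=0$ almost surely only if $\beta=0$.

There is an edge $k\to j$ if $\beta_{jk}\ne0$ or $s_{jk}>0$. The edge is *random* if $s_{jk}>0$. A *source* is a node without parents. Cycles are allowed, but we always assume that
$$A=I-B(X)$$
is almost surely invertible, which is automatic for a DAG. Then $\det(A-\Gamma)$ is a nonzero polynomial in the random effects, so $M=(A-\Gamma)^{-1}\varepsilon$ is almost surely well defined.

Two models are *equivalent* if they give the same conditional law of $M$ given $X$. Primes denote the quantities of the second model.

### 2.1 Conditions on Errors and Feedback

**(E)** Given $X$, the law of $\varepsilon$ has support $\mathbb R^p$, and $\exp(c|\varepsilon|^2)$ is integrable for some $c>0$.

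The law and the constant may depend on $X$. The errors need not be centered or have a density, and their dependence may be nonlinear.

**(F)** In each strongly connected component of the graph, either all edges are random or none is.

Every DAG satisfies (F), whichever of its edges are random. So does every directed graph whose edges are all random.

### 2.2 Rationale and Main Theoretical Result

The idea is as follows. At a point $m$, the disturbance of equation $j$ is $(\Gamma m)_j+\varepsilon_j$. The first term has variance
$$d_j(m)=\sum_k s_{jk}m_k^2,$$
which grows with the parents, whereas the second has a fixed sub-Gaussian scale. When the parents are large and $m_j$ is much larger still, the probability of observing a value near $m$ is governed by the random effects. The leading term of its logarithm reveals their variances, and a lower-order term reveals the fixed effects.

Define
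$$D_k=\mathrm{diag}(s_{1k},\dots,s_{pk}),\qquad W_k=A^{-1}D_kA^{-T},\qquad k=1,\dots,p.$$

**THEOREM 1.** *Let the true model satisfy (E) and (F). Let $(\beta',s')$ be any other parameter value with $A'$ almost surely invertible; its graph need not satisfy (F).*

*(a) There is an error law satisfying (E) that makes $(\beta',s')$ equivalent to the true model if and only if, almost surely in $X$,*
$$W_k'=W_k,\qquad k=1,\dots,p.\tag{2}$$

*(b) Suppose that no random edge of the true graph lies on a directed cycle, as is the case for a DAG. Then a second model satisfying (E) is equivalent to the true one if and only if (2) holds and $A'^{-1}\varepsilon'$ and $A^{-1}\varepsilon$ have the same law given $X$.*

The proof is in Supplementary Sections S1 and S2. Condition (2) says that $T=A'A^{-1}$ satisfies $TD_kT^T=D_k'$ for all $k$. The same joint diagonalization problem arises in [11, 13] from several observed regimes. Here a single distribution supplies all $p$ matrices.

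**COROLLARY 1.** *Consider two equivalent models that satisfy (E) and in which every edge is random.*

*(a) They have the same graph and the same variances $s_{jk}$. Moreover, $\beta_{jk}=\beta'_{jk}$ whenever $k$ is not a source.*

*(b) Suppose also that in both models, given $X$, the vector of source errors is independent of the vector of remaining errors. Then $\beta=\beta'$.*

*Under (E) alone, the fixed effects of edges leaving sources can be changed arbitrarily within an equivalence class.*

The proof is in Supplementary Section S3. In particular, if every node has a parent, all of $(\beta,s)$ is identified within this class.

### 2.3 Non-Gaussian and Confounded Edge Weights

A hidden factor may modify several edges and enter the errors as well. To allow this, condition on any covariates and let
$$M=\Theta M+\varepsilon.\tag{3}$$
Here $\Theta$ is a random matrix supported on the edges of a directed graph without self-loops, and $I-\Theta$ is almost surely invertible. Let $\theta$ be the vector of edge weights, and fix $\alpha>0$.

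**(T$_\alpha$)** There are $c,C>0$ and a measure $\nu$ with support $\mathbb R^p$ such that
$$E\exp\{c(|\theta|+|\varepsilon|)^\alpha\}<\infty,\qquad \mathrm{Law}(\theta,\varepsilon)\ \ge\ e^{-C|\theta|^\alpha}d\theta\otimes\nu .$$

This holds whenever the joint density lies between two positive multiples of functions $\exp(-\mathrm{const}\,|\cdot|^\alpha)$. For $\alpha=2$, examples include all finite mixtures of nondegenerate Gaussian laws for $(\theta,\varepsilon)$, with arbitrary correlations.

**THEOREM 2.** *If two models of the form (3) satisfy (T$_\alpha$) with the same $\alpha$ and give the same law of $M$, then they have the same graph.*

The proof is in Supplementary Section S4. The two models may have different $c$, $C$ and $\nu$.

## 3 SHARPNESS OF THE CONDITIONS

**PROPOSITION 1.** *Let $\psi\ge0$ be nondecreasing with $\psi(r)=o(r^\alpha)$ as $r\to\infty$. There is a model on the graph $1\to2$ satisfying (T$_\alpha$) for which $M$ has full support and $E\exp\psi(|M|)<\infty$. For $\alpha=2$, it is an mSEM with a random edge that satisfies (E).*

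The proof is in Supplementary Section S4. The empty graph with error vector $M$ produces the same law. Hence both theorems fail if the tail bound on the errors is relaxed to $E\exp\psi(|\varepsilon|)<\infty$.

The support requirement in (E) cannot be dropped either. If $\varepsilon_1$ is bounded and $\varepsilon_2$ is Gaussian, then $(\varepsilon_1,\gamma_{21}\varepsilon_1+\varepsilon_2)$ is itself sub-Gaussian.

Finally, consider $1\to2\to3$, where the first edge is random with variance $s$ and the second has constant weight $b\neq0$. Then
$$W_1=s\,(0,1,b)^T(0,1,b),\qquad W_2=W_3=0.$$
Given the graph, $b$ is identified, although $M_1$ need not be a valid instrument. But the graph $1\to3\to2$ with variance $sb^2$ and weight $1/b$ gives the same matrices. Thus Corollary 1 does not extend to arbitrary non-random edges, and (2) describes the ambiguity that remains.

## 4 APPLICATION TO THE MODEL WITH INDEPENDENT GAUSSIAN ERRORS

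In the class considered in [1], the graph is a DAG and $\varepsilon\sim N(0,D_0)$ is independent of $X$, where $D_0=\mathrm{diag}(\omega_1,\dots,\omega_p)$ and all $\omega_j>0$. Put $W_0=A^{-1}D_0A^{-T}$. By Theorem 1(b), two such models are equivalent exactly when $W_k=W_k'$ almost surely for $k=0,\dots,p$.

This can be turned into a check on single edges. Call an edge $k\to j$ *reversible* if

1. $\beta_{jk}^TX$ is almost surely constant;
2. $s_{jl}/\omega_j=s_{kl}/\omega_k$ for every $l$; and
3. there is no other directed path from $k$ to $j$.

**COROLLARY 2.** *Let the true model belong to this class. Assume that for each node $k$ and each set $J$ of its children, $\sum_{j\in J}(\beta_{jk}^TX)^2/\omega_j$ is almost surely constant only if every $\beta_{jk}^TX$ with $j\in J$ is. Then $(\beta,s,\omega)$ is identifiable within the class if and only if no edge is reversible.*

The proof is in Supplementary Section S5. The assumption holds if there are no covariates. It also holds if the nonconstant covariates have a joint density, because the quadratic part of the sum is then a vanishing sum of squares. Taking $l=k$ in condition 2 shows that a random edge is never reversible, so such edges need no covariate heterogeneity.

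The corollary also corrects the heterogeneity condition of [1], if that condition is read as requiring $\sum_{j\in\mathrm{ch}(k)}(\beta_{jk}^TX)^2$ to be nonconstant for each node $k$ with children. With $X_1$ and the errors independent standard normal, let
$$M_1=\varepsilon_1,\qquad M_2=M_1+\varepsilon_2,\qquad M_3=X_1M_1+\varepsilon_3.$$
The only such sum is $1+X_1^2$, yet the edge $1\to2$ is reversible.

## 5 DISCUSSION

Under (E) and (F), the matrices $W_1,\dots,W_p$ are exactly what the data determine about the effects in an mSEM. When all edges are known to be random, they determine the graph despite confounding and feedback.

There are three limitations. First, we do not know whether Theorem 1(a) holds when a strongly connected component of the true graph mixes random and non-random edges. Second, with feedback, $M$ is the solution of the simultaneous equations and need not be a dynamically stable equilibrium. Third, we give no rates of estimation. Every law on $\mathbb R^p$ is a total variation limit of laws satisfying (E), all of which the empty graph can generate, so uniform guarantees require a smaller class of errors.

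One such class is $\varepsilon\sim N(0,\Omega)$ on a DAG. Since $\det(A-\Gamma)=1$, the density of $M$ at $m$ is then the $N(0,\Omega+\mathrm{diag}(d_j(m)))$ density evaluated at $Am$. This is a natural starting point for extending the penalized likelihood method of [1] to confounded data.

## SUPPLEMENTARY MATERIALS

In Sections S1–S3 we condition on $X=x$, with $x$ outside a null set. Matrix norms are Frobenius norms. Put
$$R=\{j:d_j\not\equiv0\},\qquad N=\{1,\dots,p\}\setminus R,\qquad L=\{v:(Av)_j=0\text{ for all }j\in N\}.$$
The map $v\mapsto(Av)_R$ is an isomorphism from $L$ onto $\mathbb R^R$. We often use the fact that $d_j(w)=0$ implies $d_j(m+w)=d_j(m)$ for all $m$.

### S1 Three Lemmas

Call $z$ *regular* for a finite measure $\nu$ if, for some $c>0$ and all $0<r\le1$, the closed ball of radius $r$ about $z$ has measure at least $cr^p$.

**LEMMA 1.** *(i) If $\nu$ has support $\mathbb R^p$, its regular points are dense.*

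*(ii) Let $\Theta(t)$ be a matrix of rational functions with $\det(I-\Theta(t))\not\equiv0$. Let $m(t)$ be a polynomial curve with $(I-\Theta(t))m(t)=z$, and let $b\ge0$. For every sufficiently large $h$, and then for all large $t$, the inequalities $\|\Theta-\Theta(t)\|\le t^{-h}$ and $|e-z|\le t^{-h}$ imply $|(I-\Theta)^{-1}e-m(t)|\le t^{-b}$.*

*Proof.* (i) Any closed cube has positive mass, and one of its $2^p$ closed half-size subcubes carries at least a fraction $2^{-p}$ of that mass. Iterating gives nested cubes whose common point is regular.

(ii) Both $\|(I-\Theta(t))^{-1}\|$ and $|m(t)|$ grow at most polynomially. For large $h$, a Neumann series shows that $I-\Theta$ is invertible, with inverse of norm at most $2\|(I-\Theta(t))^{-1}\|$. Now use
$$(I-\Theta)^{-1}e-m(t)=(I-\Theta)^{-1}\{e-z+(\Theta-\Theta(t))m(t)\}.\qquad\square$$

**LEMMA 2.** *Suppose that two equivalent models satisfy (E). There are $\kappa>0$ and a dense set $\mathcal A\subset\mathbb R^p$ of points with nonzero coordinates with the following property. For $a\in\mathcal A$ and any polynomial curve $y(t)$ in $L$ with $y(0)=0$, put $m=a+y(t)$ and*
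$$q(t)=\sum_{j\in R}\frac{(Ay)_j^2}{d_j(m)},\qquad \tilde q(t)=\sum_{j=1}^p\frac{(A'm)_j^2}{\kappa+d_j'(m)}.$$
*Then $\tilde q(t)\le q(t)+O(\log t)$ as $t\to\infty$.*

*Proof.* Choose $\kappa$ with $E\exp\{|\varepsilon'|^2/(2\kappa)\}<\infty$. Let $\mathcal A$ consist of the points $a$ with nonzero coordinates for which $z=Aa$ is regular for the law of $\varepsilon$. It is dense by Lemma 1(i). Choose $n\ge1$ with $|m|\le t^n$ for large $t$, and let
$$\pi(t)=P(|M-m|\le t^{-3n})=P(|M'-m|\le t^{-3n}).$$

*Lower bound.* Define the matrix $g(t)$ by
$$g_{jk}=\frac{s_{jk}m_k(Ay)_j}{d_j(m)}\quad(j\in R),\qquad g_{jk}=0\quad(j\in N).$$
Its entries are rational in $t$. Since $d_j(a)>0$ for $j\in R$, we have $g(0)=0$, and hence $\det(A-g(t))\not\equiv0$. Because $y\in L$, we have $gm=Ay$, so $(A-g)m=z$. Also,
$$\sum_{s_{jk}>0}g_{jk}^2/s_{jk}=q(t).$$
As $g$ grows at most polynomially, for large $h$ the joint density of the random effects is at least a constant times $e^{-q(t)/2}$ on the ball of radius $t^{-h}$ about $g(t)$. Apply Lemma 1(ii) with $\Theta(t)=B+g(t)$. Independence of $\Gamma$ and $\varepsilon$ and regularity of $z$ give
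$$\log\pi(t)\ge-q(t)/2-O(\log t).$$

*Upper bound.* Put $\xi=\Gamma'm+\varepsilon'$ and $\lambda_j=(A'm)_j/(\kappa+d_j'(m))$. Then
$$\lambda^TA'm=\tilde q,\qquad |\lambda|=O(t^n),\qquad \tilde q=O(t^{2n}).$$
The coordinates of $\Gamma'm$ are independent $N(0,d_j'(m))$ variables, independent of $\varepsilon'$. Since $\lambda^T\varepsilon'\le\kappa|\lambda|^2/2+|\varepsilon'|^2/(2\kappa)$, it follows that
$$Ee^{\lambda^T\xi}=O(e^{\tilde q/2}).$$
We also have $A'm-\xi=(A'-\Gamma')(m-M')$. Therefore, if $|M'-m|\le t^{-3n}$ and $\|A'-\Gamma'\|\le t^{2n}$, then $\lambda^T\xi\ge\tilde q-O(1)$. Markov's inequality and the Gaussian tail of $\|\Gamma'\|$ give, for some $c>0$,
$$\pi(t)\le O(e^{-\tilde q/2})+O(e^{-ct^{4n}})=O(e^{-\tilde q/2}).$$
Comparing the two bounds proves the lemma. $\square$

Lemma 2 does not use (F), so it also holds with the two models exchanged. Condition (F) enters the proof of Theorem 1(a) only through the next lemma.

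**LEMMA 3.** *Under (F), for each $j\in R$ there is $w^j\in L$ such that $d_j(w^j)=0$, $(Aw^j)_j=1$, and $(Aw^j)_i=0$ for every $i\ne j$ with $d_i(w^j)=0$.*

*Proof.* Let $K$ be the strongly connected component of $j$, and let $U$ be the set of descendants of $j$ outside $K$. No node of $K$ has a parent in $U$. The matrix $A$ is block triangular with respect to the components, so $A_{KK}$ and $A_{UU}$ are invertible.

Given $w_K$, put $w_U=-A_{UU}^{-1}A_{UK}w_K$ and set $w=0$ outside $K\cup U$. Then $Aw$ equals $A_{KK}w_K$ on $K$ and vanishes elsewhere.

If all edges in $K$ are random, take $w_K=e_j$. Then $w$ vanishes on the parents of $j$, and $(Aw)_i=A_{ij}$ for $i\in K$. If such an entry is nonzero and $i\neq j$, then $s_{ij}>0$, so $d_i(w)>0$.

If no edge in $K$ is random, take $w_K=A_{KK}^{-1}e_j$. Then $Aw=e_j$. Every random edge into $j$ starts outside $K\cup U$, so $d_j(w)=0$.

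In both cases $w\in L$, because $d_i\equiv0$ for $i\in N$. $\square$

### S2 Proof of Theorem 1

The matrix $Z=A^{-1}\Gamma$ has independent columns with laws $N(0,W_k)$, and
$$M=(I-Z)^{-1}A^{-1}\varepsilon.\tag{4}$$
If (2) holds, $Z'$ has the same law as $Z$. Giving $\varepsilon'$ the law of $A'A^{-1}\varepsilon$ preserves (E) and yields an equivalent model. This proves sufficiency in (a) and (b).

Now suppose that the models are equivalent. For $j\in R$, write $d_j=\tau_j\ell_j$ with $\tau_j=\sum_ks_{jk}$. We call $\ell_j$ the *profile* of $j$. It is a diagonal quadratic form whose coefficients are nonnegative and sum to one.

For each profile $\ell$ occurring in either model, let $J_\ell=\{j\in R:\ell_j=\ell\}$, which may be empty, and define
$$Q_\ell(v,w)=\sum_{j\in J_\ell}\frac{(Av)_j(Aw)_j}{\tau_j},\qquad v,w\in L.$$
This form is positive semidefinite of rank $|J_\ell|$, and these ranks sum to $\dim L$. Steps 1–3 show that
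$$L=L'\quad\text{and}\quad Q_\ell=Q_\ell'\ \text{ for every }\ell.\tag{5}$$

**Step 1: straight lines.** Take $y=tw$ with $w\in L$ in Lemma 2. Dividing by $t^2$ and letting $t\to\infty$ gives
$$\sum_{j:\,d_j'(w)=0}\frac{(A'w)_j^2}{\kappa+d_j'(a)}\ \le\sum_{j\in R:\,d_j(w)=0}\frac{(Aw)_j^2}{d_j(a)}.\tag{6}$$
By continuity, (6) holds for all $a$ with nonzero coordinates. Replace $a$ by $ra$ and let $r\to\infty$. The right side tends to zero, so $(A'w)_j=0$ for all $j\in N'$. Thus $L\subseteq L'$, and by symmetry $L=L'$.

Next, multiply (6) at $ra$ by $r^2$ before taking the limit. Together with the inequality for the exchanged models, this gives
$$\sum_{\ell:\,\ell(w)=0}\frac{Q_\ell'(w,w)-Q_\ell(w,w)}{\ell(a)}=0.$$
As functions of $(a_1^2,\dots,a_p^2)$, distinct profiles are nonproportional linear forms. Their reciprocals have distinct polar hyperplanes and are therefore linearly independent. So each numerator vanishes. By polarization,
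$$Q_\ell'=Q_\ell\quad\text{on the subspace }\{w\in L:\ell(w)=0\}.\tag{7}$$

**Step 2: cubic curves.** Fix $j\in R$, and put $\ell=\ell_j$ and $w=w^j$. We claim that
$$Q'_\ell(w,v)=Q_\ell(w,v)\quad\text{for all }v\in L.\tag{8}$$
By Lemma 3, $\ell(w)=0$ and $Q_\ell(w,v)=(Av)_j/\tau_j$. By (7), $Q_\ell'(w,w)=1/\tau_j$, and we may assume $\ell(v)>0$.

For $\eta\neq0$ and $a\in\mathcal A$, apply Lemma 2 to
$$y(t)=tv+\eta t^3w.$$
Write $\delta(t)=\ell(m)=\ell(a+tv)$, so that $\delta(t)/t^2\to\ell(v)$.

The $j$th term of $q$ is $\{\eta t^3+t(Av)_j\}^2/(\tau_j\delta)$. Consider a term $i\ne j$. If $d_i(w)>0$, the term is bounded as $t\to\infty$. Otherwise, by Lemma 3, it equals $t^2(Av)_i^2/d_i(a+tv)$. This is bounded if $d_i(v)>0$, and equals $t^2(Av)_i^2/d_i(a)$ if $d_i(v)=0$. With $\rho(a)=\sum_{i\in R}(Av)_i^2/d_i(a)$, we obtain
$$q(t)\le\frac{\eta^2t^6}{\tau_j\delta(t)}+t^2\left\{\frac{2\eta\,Q_\ell(w,v)}{\ell(v)}+\rho(a)\right\}+o(t^2).$$

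All terms of $\tilde q$ are nonnegative, so we may keep only those with $i\in J_\ell'$. Their denominators are $\kappa+\tau_i'\delta$, and their numerators are
$$(A'm)_i^2=\eta^2t^6(A'w)_i^2+2\eta t^4(A'w)_i(A'v)_i+O(t^3).$$
Using $1/(\kappa+u)\ge1/u-\kappa/u^2$ for $u>0$, together with $Q_\ell'(w,w)=1/\tau_j$, we get
$$\tilde q(t)\ge\frac{\eta^2t^6}{\tau_j\delta(t)}+t^2\left\{\frac{2\eta\,Q'_\ell(w,v)}{\ell(v)}-\eta^2H\right\}+o(t^2),$$
where
$$H=\kappa\sum_{i\in J'_\ell}\frac{(A'w)_i^2}{\{\tau_i'\ell(v)\}^2}$$
depends on neither $a$ nor $\eta$.

The leading terms of the two bounds are identical. Lemma 2 therefore yields
$$\frac{2\eta\{Q_\ell'(w,v)-Q_\ell(w,v)\}}{\ell(v)}\le\eta^2H+\rho(a).$$
Since $\mathcal A$ is dense, $\inf_{a\in\mathcal A}\rho(a)=0$, so the last term may be removed. Dividing by $|\eta|$ and letting $\eta\to0$ from each side proves (8).

**Step 3: counting ranks.** Fix $\ell$. By Lemma 3, $(Aw^j)_i=\mathbf 1\{i=j\}$ for $i,j\in J_\ell$. Hence $L=V_\ell\oplus V_\ell^0$, where $V_\ell$ is spanned by the $w^j$ with $j\in J_\ell$, and $V_\ell^0$ is the null space of $Q_\ell$.

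By (8), $Q'_\ell$ agrees with $Q_\ell$ on $V_\ell\times L$. It is therefore block diagonal for this decomposition, and
$$\operatorname{rank}Q_\ell'=|J_\ell|+\operatorname{rank}\big(Q_\ell'|_{V_\ell^0}\big).$$
Sum over $\ell$. The left sides add up to $\dim L'=\dim L=\sum_\ell|J_\ell|$. So every $Q'_\ell$ vanishes on $V_\ell^0$, which proves (5).

**Step 4: recovering $W_k$.** Let $u\in\mathbb R^p$, and let $a$ have nonzero coordinates. Maximizing in the coordinates $(Av)_R$ gives
$$\sup_{v\in L}\left\{2u^Tv-\sum_\ell\frac{Q_\ell(v,v)}{\ell(a)}\right\}=\sum_{j\in R}d_j(a)(A^{-T}u)_j^2=\sum_ka_k^2\,u^TW_ku.$$
By (5), the left side is the same for both models. This proves (2) and completes part (a).

**Step 5: the error law.** Under the hypothesis of (b), number the nodes according to a topological order of the strongly connected components. Then $A^{-1}$ is block lower triangular and $\Gamma$ is strictly block lower triangular. Hence $G=(I-Z)^{-1}$ is unit lower triangular, and its entries are polynomials in Gaussian variables. By (4),
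$$E[M^{\otimes n}]=E[G^{\otimes n}]\;E[(A^{-1}\varepsilon)^{\otimes n}],\qquad n\ge1.$$
The matrix $E[G^{\otimes n}]$ is unit lower triangular, hence invertible. By (2), it is the same for both models. Thus $A^{-1}\varepsilon$ and $A'^{-1}\varepsilon'$ have the same moments. Their moment generating functions are finite by (E), so their laws agree. $\square$

### S3 Proof of Corollary 1

Condition (F) holds, so (5) applies. Since all edges are random, $N$ is the set of sources and $L=\{v:v_N=0\}$. Thus $N=N'$.

(a) Let $j\in R$, and let $\ell$ be a profile with $\ell(e_j)=0$. No node of $J_\ell$ is a child of $j$. Consequently,
$$Q_\ell(e_j,v)=\mathbf 1\{\ell=\ell_j\}\,(Av)_j/\tau_j,$$
and the same formula holds in the second model. Take $\ell=\ell_j$, which is allowed because $s_{jj}=0$. The choice $v=e_j$ gives $\ell_j'=\ell_j$ and $\tau_j'=\tau_j$. The choice $v=e_k$ with $k\in R$ then gives $A_{jk}'=A_{jk}$. So the variances and graphs agree. The conclusion for $\beta_{jk}$ follows because this holds for almost every $x$ and $X$ has full rank.

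(b) Here $M_N=\varepsilon_N$. The conditional law of $M_R$ given $M_N=z$ is that of
$$(A_{RR}-\Gamma_{RR})^{-1}\{(B_{RN}+\Gamma_{RN})z+\varepsilon_R\}.$$
This law is weakly continuous in $z$, and $\varepsilon_N$ has full support. Hence the two models give the same conditional law for every $z$.

Add to both models a node $0$ with an independent standard normal error. Join it to every $k\in N$ by an edge $0\to k$ with an independent $N(0,1)$ weight. The enlarged models have the same law of $(M_0,M_N)$ and the same conditional law of $M_R$ given these variables. They are therefore equivalent. They also satisfy (E) and have only random edges. The nodes in $N$ are no longer sources, so (a) gives $\beta=\beta'$.

For the last assertion, let $A'=A-\Delta$ and $s'=s$, with $\Delta$ supported on edges leaving sources. Then $\Delta A=\Delta$, $\Delta^2=0$ and $\Delta D_k=0$. Hence $A'^{-1}=A^{-1}(I+\Delta)$ and $W_k'=W_k$, and Theorem 1(a) applies. $\square$

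### S4 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Let $S$ and $S'$ be the parent sets of a node $j$ in the two models. By symmetry it suffices to show $S\subseteq S'$, and we may assume $S\ne\emptyset$.

Let $a$ be a regular point of $\nu$ with nonzero coordinates, and put $m(t)=a+te_j$. Define $\Theta(t)_{jk}=ta_k/|a_S|^2$ for $k\in S$, with all other entries zero. Then
$$(I-\Theta(t))m(t)=a,\qquad \det(I-\Theta(t))=1,\qquad \|\Theta(t)\|=t/|a_S|.$$
Lemma 1(ii) and the lower bound in (T$_\alpha$) give
$$\liminf_{t\to\infty}t^{-\alpha}\log P(|M-m(t)|\le1)\ge-C/|a_S|^\alpha.$$

In the second model, $j\notin S'$. On the event $|M'-m(t)|\le1$, equation $j$ therefore implies
$$t-|a_j|-1\le|M_j'|\le(|\theta'|+|\varepsilon'|)(1+|a_{S'}|).$$
By Markov's inequality,
$$\limsup_{t\to\infty}t^{-\alpha}\log P(|M'-m(t)|\le1)\le-c'/(1+|a_{S'}|)^\alpha.$$

The two probabilities are equal, so
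$$|a_S|\le(C/c')^{1/\alpha}(1+|a_{S'}|).$$
This holds on a dense set of $a$, hence for all $a$. If $k\in S\setminus S'$, it fails at large multiples of $e_k$. Thus $S\subseteq S'$. $\square$

*Proof of Proposition 1.* Let $\gamma$ and $\varepsilon_2$ be independent with densities proportional to $e^{-|z|^\alpha}$. Put
$$F(r)=E\exp\psi(r+r|\gamma|+|\varepsilon_2|).$$
This function is nondecreasing and at least one. It is finite for each $r\ge0$ because $\psi(u)=o(u^\alpha)$.

Let $\varepsilon_1$ be independent of $(\gamma,\varepsilon_2)$, with density proportional to $e^{-|z|^\alpha}/F(|z|)$. The model $M=(\varepsilon_1,\gamma\varepsilon_1+\varepsilon_2)$ satisfies (T$_\alpha$). When $\alpha=2$, it is an mSEM satisfying (E). The law of $M$ has full support, and
$$E\exp\psi(|M|)\le EF(|\varepsilon_1|)<\infty.\qquad\square$$

### S5 Proof of Corollary 2

*Necessity.* Let $k\to j$ be reversible. Then $s_{jk}=0$, and its fixed effect is a constant $b\ne0$. By condition 3, there is a topological order in which $k$ immediately precedes $j$.

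We use the Gaussian arc reversal of [19]. Let $T$ be the constant matrix that first adds $b$ times row $k$ to row $j$, and then subtracts $b\omega_k/(\omega_j+b^2\omega_k)$ times the new row $j$ from row $k$. Then $A'=TA$ has unit diagonal, is linear in $X$, and is triangular in the order with $j$ and $k$ exchanged. Moreover, $A'_{jk}=0$ and $A'_{kj}\neq0$.

Direct calculation shows that $D_0'=TD_0T^T$ is diagonal. By condition 2, the $\{j,k\}$ block of each $D_l$ is a multiple of that of $D_0$, so $D_l'=TD_lT^T$ is diagonal too. For $l\ge1$, this block is nonzero only if $l$ precedes both nodes. We obtain a different acyclic model with $W_l'=W_l$ for $l=0,\dots,p$.

*Sufficiency.* Suppose that no edge is reversible. Take an equivalent model in the class, and let $k$ be a node without children in that model. Then $W_k=W_k'=0$, so no random edge leaves $k$ in the true model.

Invert $W_0+\sum_lm_l^2W_l$ in both models and compare row $k$. For almost every $x$ and all $m$,
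$$\sum_i\frac{A_{ik}\,A_{i\cdot}}{\omega_i+d_i(m)}=\frac{A'_{k\cdot}}{\omega_k'+d_k'(m)}.\tag{9}$$
Its $k$th entry is
$$\sum_i\frac{A_{ik}^2}{\omega_i+d_i(m)}=\frac1{\omega_k'+d_k'(m)}.\tag{10}$$

Distinct functions $1/(1+d)$, with $d$ a nonnegative diagonal quadratic form, are linearly independent by the polar hyperplane argument of Step 1. The coefficients on the left of (10) are nonnegative, and $A_{ik}(X)\ne0$ with positive probability for each child $i$ of $k$. Hence $d_i/\omega_i=d_k/\omega_k$ for every such child.

At $m=0$, (10) and the assumption on the covariates show that all fixed effects leaving $k$ are constant. If $k$ had children, the edge to the first of them in a topological order would be reversible. So $k$ has no children in the true model either.

Now (10) and (9) give $\omega_k=\omega_k'$, $d_k=d_k'$ and $A_{k\cdot}=A'_{k\cdot}$. Deleting $k$ from both models preserves equivalence, the assumption on the covariates, and the absence of reversible edges. Induction on $p$ completes the proof. $\square$
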